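# A Randomized Subband Adaptive Shrinkage/Thresholding Algorithm of Nearly Linear Complexity for Rough Orthonormal Wavelets and Blurs of Moderate Order

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study ℓ₁-regularized deconvolution of a periodic $d$-dimensional signal with $N$ samples, in an orthonormal FIR wavelet basis with $r$ vanishing moments and Sobolev exponent $\gamma$. Suppose the blur is within a constant factor of a lowpass response that is flat on each ideal subband and drops by at most $2^a$ per octave. For $a<\min(r+d/2,\gamma+d)$, we give a randomized algorithm that reaches relative accuracy $\epsilon$ in mean square at the cost of $O(\log(1/\epsilon))$ FFTs and applications of the blur. We also show, for a model blur, that subband adaptive shrinkage/thresholding is polynomially slow for all fixed update steps once $a>\gamma$. Once $a>r$, so is every shrinkage scheme that updates whole subbands with data-independent parameters. For blurs with spectral zeros we obtain a sublinear rate that matches, up to logarithms, the accelerated rate available in the Shannon basis.**

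***Index Terms*— Complexity, deconvolution, frequency selectivity, randomized algorithm, shrinkage, subband adaptive, thresholding.**

## I. Introduction

Wavelet-regularized deconvolution estimates an object from a blurred and noisy observation $y$ by finding a minimizer $c^*$ of

$$\Phi(c)=\|y-HTc\|^2+\lambda\|c\|_1. \tag{1}$$

Here $H$ is the blur, $T$ is a wavelet synthesis operator and $\lambda>0$. The iterative shrinkage/thresholding algorithm (ISTA) [2], [3] solves this problem, but slowly. Its subband adaptive version (SISTA) gives each subband its own step $1/\alpha_j$ and threshold $\lambda/(2\alpha_j)$. This works very well for the Shannon basis, whose subbands do not overlap in frequency [4]. Bayram and Selesnick [1] showed how to select the steps for an arbitrary iterated filter bank, and noticed that their selection deteriorates for poorly selective filters such as Haar's. This raises two questions. Could better steps remove the difficulty? If not, is (1) intrinsically more expensive for such wavelets? We show that better steps cannot help, and that nevertheless, for blurs of moderate order, the problem costs only a few FFTs per digit.

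Let us fix the setting. Signals live on the periodic grid $\mathbb Z_n^d$, where $n$ is a power of two and $N=n^d$. The operator $T$ synthesizes a $J$-stage separable wavelet transform, $2^J\le n$, from real orthonormal FIR filters $F_0$ (lowpass) and $F_1$ (highpass). We assume that $F_1$ has a zero of order exactly $r\ge1$ at $\omega=0$, and that the scaling function $\phi$ has orthonormal integer translates. The Sobolev exponent $\gamma$ is the supremum of the $s$ for which $\int|\xi|^{2s}|\hat\phi(\xi)|^2d\xi<\infty$. We use two standard facts [8]–[10]: $0<\gamma\le r$, and Daubechies filters reach arbitrarily large $\gamma$.

Write $|\omega|=\max_l|\omega_l|$ for $\omega\in(-\pi,\pi]^d$. For $0\le t<J$, let $\Pi_t$ be the ideal filter for the octave $2^{-t-1}\pi<|\omega|\le2^{-t}\pi$. Let $\Pi_J$ be the ideal filter for $|\omega|\le2^{-J}\pi$. An *envelope of order $a$* is a filter

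$$H_0=\sum_{t=0}^Jh_t\Pi_t,\qquad 0<h_t\le h_{t+1}\le2^ah_t. \tag{2}$$

We count operations on real numbers and random draws at unit cost. Constants, denoted by $C$ or hidden in $O(\cdot)$, depend only on $d$, $a$, the filters, and any fixed exponents that appear in the statement. The algorithm is given the envelope, these constants and the number $\kappa_0$ below.

*Theorem 1:* Suppose that, for an envelope of order $a$ and all $x$,

$$\kappa_0^{-1}\|H_0x\|^2\le\|Hx\|^2\le\|H_0x\|^2. \tag{3}$$

For every $y$, $\lambda>0$ and $0<\epsilon<1$, Algorithm 3 below returns $c$ with

$$\mathbb E\|HT(c-c^*)\|^2\le\epsilon^2\|HTc^*\|^2$$

after $O(\sqrt{\kappa_0}\log(2\kappa_0/\epsilon))$ iterations. An iteration applies $H$ and $H^*$ once and performs $O(\Gamma N\log N\log(2\kappa_0))$ other operations, where

(i) $\Gamma=1$ if $a<\min(r+d/2,\gamma+d)$;

(ii) $\Gamma=\sqrt J$ if $a=r+d/2<\gamma+d$;

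(iii) $\Gamma=2^{\eta J}$ for any $a$ and any fixed $\eta>\max(0,\,a-r-d/2,\,a-\gamma-d)$.

For example, a blur with $|H(\omega)|$ comparable to $(1+\ell|\omega|)^{-a}$ satisfies (3) with bounded $\kappa_0$ for every width $\ell\le2^J$. In case (i) the total cost is then $O(N\log N\log(2/\epsilon))$, although the condition number of the problem can be of order $N^{2a/d}$. For $d\ge2$, cases (i) and (ii) cover all orders $a\le1+d/2$ for *every* filter bank considered here. The operator $H$ need not be space invariant.

Gaussian and moving average blurs do not in general satisfy (3) with bounded $\kappa_0$. For them we have a weaker conclusion.

*Corollary 1:* Suppose only that $\|Hx\|\le\|H_0x\|$ for all $x$. For $0<\delta<1$ one can compute $c$ with

$$\mathbb E\,\Phi(c)-\Phi(c^*)\le2\delta\|H_0Tc^*\|^2,$$

using $O(\delta^{-1/2}\log(N/\delta))$ applications of $H$ and $H^*$ and $O(\Gamma N\delta^{-1/2}\log^3(N/\delta))$ other operations.

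A separable moving average of length $\ell\le2^{J+1}$ has the envelope $h_t=\min(1,2^{t+1}/\ell)$. Its order is one, so $\Gamma=1$ for all our filter banks.

In the Shannon basis $T^*H_0^2T$ is diagonal, and SISTA with momentum attains the iteration counts of Theorem 1 and Corollary 1. In cases (i) and (ii) we therefore obtain, up to logarithms, the guarantees of the Shannon basis for a basis with poor frequency selectivity.

Section VII shows that this requires a different algorithm. For a model blur, SISTA with any fixed steps becomes polynomially slow when $a>\gamma$ (Theorem 2). When $a>r$, varying the steps, adding momentum and cycling through the subbands according to any data-independent plan does not help either (Theorem 3). Table I lists the three limits.

**TABLE I.** Limits on the blur order $a$. The values of $\gamma$ are from [9], [10].

| Filters | SISTA: $\gamma$ | Whole subbands: at most $r$ | Theorem 1, $d=2$ | Theorem 1, $d=3$ |
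|---|---|---|---|---|
| Haar | 0.5 | 1 | 2 | 2.5 |
| Daubechies, $r=2$ | 1 | 2 | 3 | 3.5 |
| Daubechies, $r=3$ | 1.41 | 3 | 3.41 | 4.41 |
| Daubechies, $r=4$ | 1.77 | 4 | 3.77 | 4.77 |

### A. Prior Work

Vonesch and Unser followed [4] with a multilevel algorithm that updates the subbands in turn [5]. Subband steps were combined with the two-step method TwIST [6] in [1], and with FISTA [7] in [11]. Escande and Weiss [12] compress and precondition the blur in the wavelet domain. Recent multilevel deblurring methods include [13] and [14]. We know of no nearly linear bound on the work of these methods for $a>\gamma$.

That diagonal scaling succeeds for sufficiently smooth wavelets is classical [15]. Proposition 1 is a discrete form of this fact, and the limits of the Haar basis as a preconditioner were studied in [16]. For linear systems, Axelsson and Vassilevski [17] compensate for an unstable multilevel basis by working more on the coarse levels. We use the same principle.

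Interior point methods solve linear programs of small treewidth in nearly linear time, but need about $N^{3/2}$ operations for planar structure [18]. The interest of Theorem 1 is therefore mainly for $d\ge2$. The nearly linear solver of [19] treats graph Laplacians with pointwise constraints, and does not treat penalties on wavelet coefficients.

Our basic iteration is accelerated proximal coordinate descent [20], [21], with the square-root sampling of [22], [23] and the implicit representation of [20], [25]. A comparable bound for composite problems appears in [24]. We include a short proof of the form we need. The splitting by scale in Section V is in the spirit of [26].

The contribution here is to show that these tools give nearly linear complexity for (1). This rests on three observations. A single wavelet leaks less energy to low frequencies than its subband does, by $d/2$ orders. The leakage to high frequencies harms mainly the coarse levels, which have few coefficients. Finally, the blur can be replaced by a surrogate for which any coefficient, however coarse, is updated exactly in $O(J)$ operations.

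### B. Outline

Section II quantifies the leakage between subbands. Section III introduces the surrogate and the basic iteration. Section IV selects the update steps and rates, and Section V implements a single update. Theorem 1 and Corollary 1 are proved in Section VI, and the lower bounds in Section VII. Section VIII concludes.

## II. Frequency Leakage of a Filter Bank

*Level $j$* consists of the detail subbands of stage $j$, and the lowpass subband is counted with level $J$. Let $T_j$ be the part of $T$ that acts on level $j$. This level has $N_j\le2^{d-jd}N$ coefficients. The basis function of coefficient $\nu$ is $\psi_\nu$.

For a sequence $\alpha$, the operator $\Lambda_\alpha$ multiplies level $j$ by $\alpha_j$. We write $\|c\|_M^2=\langle Mc,c\rangle$ and $x_+=\max(x,0)$, and we write $M\preceq M'$ if $M'-M$ is positive semidefinite. Set

$$A=T^*H^*HT,\qquad A_0=T^*H_0^2T.$$

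*Lemma 1:* Let $0\le s<\gamma$, and let $\nu$ belong to level $j$. Then

$$\|\Pi_tT_j\|\le C2^{-s(j-t)}\qquad(t\le j), \tag{4}$$

$$\|\Pi_tT_j\|\le C2^{-r(t-j)},\qquad\|\Pi_t\psi_\nu\|\le C2^{-(r+d/2)(t-j)}\qquad(t>j). \tag{5}$$

*Proof:* Inequality (4) is trivial for $t=j$, so let $t\le i=j-1$. Any $x$ in the range of $T_j$ is synthesized from lowpass coefficients $c$ of stage $i$, with $\|c\|=\|x\|$. Let $\phi_{i,k}$, $k\in\mathbb Z^d$, be the $L^2$-normalized separable scaling functions at scale $2^i$. Extend $c$ and $x$ periodically. The two-scale relation gives

$$f:=\sum_kc_k\phi_{i,k}=\sum_kx_k\phi_{0,k}.$$

Fix an integer $q>s$, and let $\nabla_l$ be the difference with shift $2^t$ in direction $l$. By orthonormality, $\|\nabla_l^qx\|$ is the $L^2$ norm of $\nabla_l^qf$ over one period. The functions $\nabla_l^q\phi_{i,k}$ have bounded overlap. Each has norm at most $C2^{-s(i-t)}$, because $|2\sin(\xi/2)|^q\le C|\xi|^s$ and $s<\gamma$. Hence $\|\nabla_l^qx\|\le C2^{-s(i-t)}\|x\|$. At each frequency of octave $t$, some $\nabla_l$ has gain at least one. Thus $\|\Pi_tx\|^2\le\sum_l\|\nabla_l^qx\|^2$, which gives (4).

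For (5), note that $j<J$, so level $j$ contains only detail subbands. The frequency response $\hat\psi$ of such a subband is a product of $jd$ factors of modulus at most $\sqrt2$, one of which is $F_1(2^{j-1}\omega_l)$. On the cube $|\omega|\le2^{-t}\pi$ we therefore have

$$|\hat\psi(\omega)|\le C2^{jd/2}2^{-r(t-j)}.$$

The cube contains at most $C2^{-td}N$ grid frequencies, so Parseval's identity gives the second bound in (5).

A signal synthesized from coefficients $c$ of this subband has DFT $\hat\psi(\omega)\hat c(2^j\omega)$. On the cube the frequencies $2^j\omega$ are distinct modulo $2\pi$, so $\sum|\hat c(2^j\omega)|^2\le2^{-jd}N\|c\|^2$. This gives the first bound. ■

*Proposition 1:* If $a<\gamma$, then $C^{-1}\Lambda_{h^2}\preceq A_0\preceq C\Lambda_{h^2}$.

*Proof:* Take $a<s<\gamma\le r$. By (2) and Lemma 1, block $(t,j)$ of each of the operators $H_0T\Lambda_h^{-1}$ and $H_0^{-1}T\Lambda_h$ has norm at most $C2^{-(s-a)|t-j|}$. Both operators are therefore bounded, by Schur's test. The second is the adjoint of the inverse of the first. ■

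## III. Derivation of the Algorithm

### A. A Surrogate Built on a Second Filter Bank

Proposition 1 fails for $T$ when $a>\gamma$, but we can apply it to another filter bank. Let $W$ be the $J$-stage synthesis operator of Daubechies filters whose Sobolev exponent exceeds $a$. For a suitable constant $C_1$, set

$$\beta_j=C_1h_j^2,\qquad B=T^*W\Lambda_\beta W^*T.$$

By Proposition 1 applied to $W$,

$$A_0\preceq B\preceq CA_0. \tag{6}$$

Thus $B$ is a subband adaptive surrogate for the data term, taken in the subbands of $W$. The penalty remains in the subbands of $T$, so the minimizer of (1) is unchanged. The surrogate can no longer be minimized by one thresholding step. The next iteration will be used twice: once to minimize the surrogate, and once to reduce (1) to it.

### B. A Two-Step Iteration

Split $c$ into blocks $c_i$ and consider the minimization of

$$\tfrac12\|c\|_M^2-\langle b,c\rangle+\sum_i\Psi_i(c_i),\qquad M\succeq0. \tag{7}$$

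Assume that there are positive definite $D_i$ and numbers $\kappa_i\ge1$ such that $\Psi_i-\frac12\|\cdot\|_{D_i}^2$ is convex and the diagonal blocks of $M$ satisfy $M_{ii}\preceq\kappa_iD_i$. Set

$$\theta=\Big(\sum_i\sqrt{\kappa_i}\Big)^{-1},\qquad p_i=\theta\sqrt{\kappa_i}.$$

*Algorithm 1 (One Step):* Given a pair $(u,z)$:

1) Set $w=(1-\theta)u+\theta z$, and draw a block $i$ with probability $p_i$.

2) Let $z^+$ agree with $z$ outside block $i$, and set

$$z_i^+=\arg\min_\zeta\Big\{\Psi_i(\zeta)+\langle(Mw-b)_i,\zeta\rangle+\tfrac12\sqrt{\kappa_i}\,\|\zeta-z_i\|_{D_i}^2\Big\}.$$

3) Set $u^+=w+(z^+-z)/\sqrt{\kappa_i}$.

*Proposition 2:* Let $\hat c$ minimize (7), let $q_i=1+2/\sqrt{\kappa_i}$, and define

$$V(u,z)=\|u-\hat c\|_M^2+\sum_iq_i\|z_i-\hat c_i\|_{D_i}^2.$$

Then $\mathbb EV(u^+,z^+)\le(1-2\theta/3)V(u,z)$.

*Proof:* Translate so that $\hat c=0$, and let unmarked norms on block $i$ be $D_i$-norms. Let $\tilde z$ be the result of applying step 2 to all blocks, and put $\delta=\tilde z-z$. The optimality conditions for $\tilde z_i$ and $\hat c_i$, with the strong convexity of $\Psi_i$, give

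$$\langle-(Mw)_i-\sqrt{\kappa_i}D_i\delta_i,\tilde z_i\rangle\ge\|\tilde z_i\|^2.$$

Multiplying by $2\theta$ and rearranging,

$$2\theta\langle(Mw)_i,\tilde z_i\rangle\le p_i\|z_i\|^2-p_iq_i\|\tilde z_i\|^2-p_i\|\delta_i\|^2. \tag{8}$$

From step 3 and $M_{ii}\preceq\kappa_iD_i$,

$$\mathbb E\|u^+\|_M^2\le\|w\|_M^2+2\theta\langle Mw,\tilde z-z\rangle+\sum_ip_i\|\delta_i\|^2.$$

Moreover, $\|w\|_M^2-2\theta\langle Mw,z\rangle\le\|w-\theta z\|_M^2=(1-\theta)^2\|u\|_M^2$. Combining these with (8) yields

$$\mathbb E\|u^+\|_M^2\le(1-\theta)^2\|u\|_M^2+\sum_i\big(p_i\|z_i\|^2-p_iq_i\|\tilde z_i\|^2\big).$$

Now add $q_i\mathbb E\|z_i^+\|^2=p_iq_i\|\tilde z_i\|^2+(1-p_i)q_i\|z_i\|^2$ for each $i$. Since $p_iq_i=p_i+2\theta$,

$$\mathbb EV(u^+,z^+)\le(1-\theta)^2\|u\|_M^2+\sum_i(q_i-2\theta)\|z_i\|^2.$$

The claim follows from $q_i\le3$. ■

## IV. Selection of Update Steps and Update Rates

To apply Algorithm 1 to single coefficients, we need a diagonal lower bound for $B$ and an upper bound for its diagonal entries. Fix $0\le s<\gamma$. For a sufficiently large constant $C_2$, define

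$$\mu_j=\frac{h_j^2}{C_2\,j^3\,4^{(a-s)_+j}},\qquad L_j=C_2h_j^2\sum_{i=0}^{J-j}2^{(2a-2r-d)i},\qquad\kappa_j=\frac{L_j}{\mu_j}. \tag{9}$$

*Proposition 3:* We have $\Lambda_\mu\preceq A_0\preceq B$, and $B_{\nu\nu}\le L_j$ for $\nu$ in level $j$. In particular $\kappa_j\ge1$. In each case of Theorem 1, $s$ can be chosen so that

$$\sum_{j=1}^JN_j\sqrt{\kappa_j}\le C\,\Gamma N. \tag{10}$$

*Proof:* Since $h_t\ge h_j$ for $t\ge j$, (2) and (4) give

$$\|H_0^{-1}T_j\|^2\le h_j^{-2}\Big(1+C\sum_{t<j}4^{(a-s)(j-t)}\Big)\le Cj\,h_j^{-2}4^{(a-s)_+j}.$$

By the Cauchy–Schwarz inequality,

$$\langle A_0^{-1}c,c\rangle=\Big\|\sum_jH_0^{-1}T_jc_j\Big\|^2\le\frac{\pi^2}6\sum_jj^2\|H_0^{-1}T_j\|^2\|c_j\|^2\le\langle\Lambda_\mu^{-1}c,c\rangle.$$

Hence $\Lambda_\mu\preceq A_0$. Next, (6), (2) and the second bound in (5) give

$$B_{\nu\nu}\le C\|H_0\psi_\nu\|^2\le Ch_j^2\Big(1+\sum_{t>j}2^{(2a-2r-d)(t-j)}\Big)\le L_j.$$

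The left side of (10) is at most

$$CN\sum_{j=1}^Jj^{3/2}\,2^{((a-s)_+-d)j}\,\Big(\sum_{i=0}^{J-j}2^{(2a-2r-d)i}\Big)^{1/2}.$$

In cases (i) and (ii), choose $s$ with $(a-s)_+<d$. The factors before the square root are then summable, and the square root is $O(1)$ or $O(\sqrt J)$, respectively. In case (iii), choose $s$ with $(a-s)_+-d<\eta$. The square root is at most $C2^{\eta(J-j)}$, so the sum is at most $C2^{\eta J}$. ■

The ratios $\kappa_j$ may be large at coarse levels, but they are weighted in (10) by the small numbers $N_j$. Set

$$\bar B=B+\Lambda_\mu,\qquad\alpha_j=\sqrt{L_j\mu_j},\qquad\theta=\Big(\sum_jN_j\sqrt{\kappa_j}\Big)^{-1}.$$

The surrogate problem is to find

$$\hat c=\arg\min_c\Big\{\tfrac12\|c\|_{\bar B}^2-\langle b,c\rangle+\tau\|c\|_1\Big\}. \tag{11}$$

Write $\mathrm{soft}(x,\tau)=\mathrm{sgn}(x)(|x|-\tau)_+$.

*Algorithm 2 (Minimization of the Surrogate):* Given $b$, $\tau$ and a starting point $c^0$, set $z=c^0$ and $v=0$. For $k=1,\dots,k_0$:

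1) Draw a coefficient $\nu$, where each coefficient of level $j$ has probability $\theta\sqrt{\kappa_j}$. Let $j$ be the level of $\nu$.

2) Compute

$$\delta=\frac{\mathrm{soft}\big(\alpha_jz_\nu+b_\nu-(Bz)_\nu-(1-\theta)^k(Bv)_\nu,\ \tau\big)}{\alpha_j+\mu_j}-z_\nu.$$

3) Update $z_\nu:=z_\nu+\delta$ and $v_\nu:=v_\nu-(1-\kappa_j^{-1/2})(1-\theta)^{-k}\delta$.

Return $u=z+(1-\theta)^{k_0}v$.

Each level thus has its own update rate, as well as its own step and threshold.

*Proposition 4:* The output satisfies

$$\mathbb E\|u-\hat c\|_{\bar B}^2\le6e^{-2\theta k_0/3}\|c^0-\hat c\|_{\bar B}^2.$$

*Proof:* Write (11) in the form (7), with single coefficients as blocks, $M=B$, $D_\nu=\mu_j$ and $\Psi_\nu(\zeta)=\mu_j\zeta^2/2+\tau|\zeta|$. The hypotheses of Proposition 2 hold by Proposition 3.

If $u=z+(1-\theta)^{k-1}v$ before step $k$, then Algorithm 1 uses $w=z+(1-\theta)^kv$. Steps 2 and 3 above produce its $z^+$ and $u^+=z^++(1-\theta)^kv^+$. Algorithm 2 therefore repeats Algorithm 1, starting from $(c^0,c^0)$.

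Initially $V\le3\|c^0-\hat c\|_{\bar B}^2$. At all times $\|u-\hat c\|_{\bar B}^2\le2\|u-\hat c\|_B^2\le2V$, since $\Lambda_\mu\preceq B$. ■

## V. The Cost of a Single Update

Algorithm 2 is useful only if its steps are cheap. This is not obvious. Fine coefficients interact over long distances through the coarse levels of $W$, and a coarse coefficient interacts with all the fine ones in its support.

*Proposition 5:* After $O(NJ)$ preprocessing operations, a vector $v$ can be maintained so that changing one entry of $v$, or evaluating one entry of $Bv$, costs $O(J)$ operations.

*Proof:* Let $g_\rho$ be the basis functions of $W$, let $|\cdot|$ denote the level of an index, and put $K_{\rho\nu}=\langle g_\rho,\psi_\nu\rangle$. Then

$$B_{\nu\nu'}=\sum_\rho\beta_{|\rho|}K_{\rho\nu}K_{\rho\nu'}. \tag{12}$$

In both bases, the functions of level $j$ sit on a lattice of spacing $2^j$ and have supports of diameter $O(2^j)$.

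Let $P$ be obtained from $K$ by setting to zero the entries with $|\rho|<|\nu|$. A function $\psi_\nu$ meets $O(1)$ functions $g_\rho$ in each level $|\rho|\ge|\nu|$. Hence every column of $P$ has $O(J)$ nonzero entries. The terms of (12) with $|\rho|\ge\max(|\nu|,|\nu'|)$ form the matrix $P^*\Lambda_\beta P$.

Let $G$ be the symmetric matrix formed by the remaining terms. If $G_{\nu\nu'}\ne0$, then some $g_\rho$ of level below $\max(|\nu|,|\nu'|)$ meets both supports. The supports are then within distance $O(2^{\max(|\nu|,|\nu'|)})$. For each $\nu$, there are consequently only $O(J)$ indices $\nu'$ with $|\nu'|\ge|\nu|$ and $G_{\nu\nu'}\ne0$.

We store $v$, the vector $f=\Lambda_\beta Pv$, and the partial sums

$$e_\nu=\sum_{|\nu'|\le|\nu|}G_{\nu\nu'}v_{\nu'}.$$

Changing one entry of $v$ changes $O(J)$ entries of $f$ and of $e$. Also,

$$(Bv)_\nu=(P^*f)_\nu+e_\nu+\sum_{|\nu'|>|\nu|}G_{\nu\nu'}v_{\nu'},$$

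which involves $O(J)$ terms.

It remains to tabulate $P$ and $G$. The row of $P$ indexed by $\rho$ is read from $T^*g_\rho$. For $|\nu'|\le|\nu|$, the entry $G_{\nu\nu'}$ is entry $\nu'$ of

$$T^*\sum_{j<|\nu|}\beta_jW_jW_j^*\psi_\nu.$$

Each of these vectors costs $O(N)$ operations with fast wavelet transforms. The entries in question do not change when both functions are shifted by a multiple of the coarser spacing. One $\rho$ and one $\nu$ per subband therefore suffice, and there are $O(J)$ subbands. ■

Algorithm 2 uses two copies of this structure, for $z$ and for $v$. Loading $c^0$ takes $N$ single changes. A random draw selects a level and then a uniform coefficient within it, in $O(J)$ operations. The whole algorithm thus costs $O((N+k_0)J)$.

## VI. Convergence Rate of the Complete Algorithm

By (3), (6) and Proposition 3, there is a constant $C_3\ge1$ such that

$$\bar B/\kappa\preceq A\preceq\bar B,\qquad\kappa=C_3\kappa_0. \tag{13}$$

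*Algorithm 3:* Set $u=z=0$. Repeat $\lceil3\sqrt\kappa\ln(3\kappa/\epsilon^2)\rceil$ times:

1) Set $w=(1-\kappa^{-1/2})u+\kappa^{-1/2}z$ and

$$b=\frac{\kappa T^*H^*(y-HTw)+\bar B(w+\sqrt\kappa z)}{1+\sqrt\kappa},\qquad\tau=\frac{\kappa\lambda}{2(1+\sqrt\kappa)}.$$

2) Run Algorithm 2 from $c^0=z$ with $k_0=\lceil\frac3{2\theta}\ln(3456\kappa)\rceil$. Call its output $z'$.

3) Update $u:=w+(z'-z)/\sqrt\kappa$, and then $z:=z'$.

Return $z$.

*Proof of Theorem 1:* Put $D=\bar B/\kappa$ and $\vartheta=\kappa^{-1/2}$. Up to a constant, $\Phi/2$ has the form (7) with a single block, linear coefficient $T^*H^*y$, and

$$M=A-D,\qquad\Psi=\tfrac12\|\cdot\|_D^2+\tfrac\lambda2\|\cdot\|_1.$$

By (13), $0\preceq M\preceq\kappa D$. After multiplication by $\kappa/(1+\sqrt\kappa)$, the minimization in step 2 of Algorithm 1 is (11) with the above $b$ and $\tau$. So Algorithm 3 is Algorithm 1 with an inexact step 2.

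Condition on the current pair $(u,z)$, and let $V$ be its potential. The exact step is deterministic, and Proposition 2 gives

$$\sqrt{V(u^+,z^+)}\le(1-\vartheta/3)\sqrt V.$$

In particular, $\|z^+-z\|_D\le2\sqrt V$. By Proposition 4 and the choice of $k_0$, the error $e=z'-z^+$ satisfies

$$\mathbb E\|e\|_D^2\le\frac{4V}{576\kappa}.$$

This error moves the pair by $(\vartheta e,e)$. The square root of the potential is a seminorm of $(u-c^*,z-c^*)$. The squared seminorm of the displacement is at most $\vartheta^2\|e\|_M^2+3\|e\|_D^2\le4\|e\|_D^2$, so its root mean square is at most $\vartheta\sqrt V/6$. By Minkowski's inequality, the new potential $V'$ satisfies

$$\mathbb EV'\le(1-\vartheta/6)^2V\le e^{-\vartheta/3}V.$$

Initially $V\le3\|c^*\|_A^2$, and at all times $\|z-c^*\|_A^2\le\kappa V$. The prescribed number of iterations therefore gives the stated accuracy.

Applying $T$, $T^*$ or $\bar B$ costs $O(N)$. By (10), $k_0=O(\Gamma N\log(2\kappa_0))$. The operation count follows from Section V and $J\le\log_2N$. ■

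The proof uses only that the penalty is convex and separable. Theorem 1 therefore also holds for other finite penalties of this kind, if their scalar shrinkage rules can be evaluated at unit cost.

*Proof of Corollary 1:* Let $R=\|H_0Tc^*\|$, and let $c_\delta$ minimize

$$\Phi_\delta(c)=\Phi(c)+\delta\|H_0Tc\|^2.$$

Comparison with $c^*$ gives $\Phi_\delta(c_\delta)\le\Phi(c^*)+\delta R^2$ and $\|H_0Tc_\delta\|\le R$.

The functional $\Phi_\delta$ has the form (1) for the stacked operator $H_\delta x=(Hx,\sqrt\delta H_0x)$ and the data $(y,0)$. This operator satisfies (3) with envelope $\sqrt2H_0$ and $\kappa_0=2/\delta$. Apply Theorem 1 with $\epsilon=\delta2^{-aJ-1}$, using FFTs for $H_0$. The output $z$ satisfies

$$\delta h_0^2\,\mathbb E\|z-c_\delta\|^2\le\mathbb E\|H_\delta T(z-c_\delta)\|^2\le2\epsilon^2R^2.$$

Let $c$ be the result of one ISTA step for $\Phi_\delta$ from $z$, with $\alpha=2h_J^2$. This step minimizes a function lying between $\Phi_\delta$ and $\Phi_\delta+\alpha\|\cdot-z\|^2$. Hence

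$$\Phi(c)\le\Phi_\delta(c_\delta)+\alpha\|z-c_\delta\|^2.$$

Since $h_J\le2^{aJ}h_0$, the expectation of the last term is at most $\delta R^2$. ■

## VII. Performance of Algorithms That Update Whole Subbands

In this section $H$ is the model blur

$$H(\omega)=\Big(4^{-J}+\sum_{l=1}^d4\sin^2(\omega_l/2)\Big)^{-a/2}, \tag{14}$$

and $n=2^{J+J_0}$ for a fixed, sufficiently large $J_0$. This blur satisfies (3) with $h_t=C2^{at}$ and bounded $\kappa_0$. Note that $2^J$ is proportional to $N^{1/d}$.

### A. The Best Possible Steps for SISTA

For a positive diagonal $\Lambda$ with entries $\alpha_\nu$, an iteration of SISTA is

$$\mathcal M(c)_\nu=\mathrm{soft}\Big(c_\nu+\alpha_\nu^{-1}[T^*H^*(y-HTc)]_\nu,\ \frac{\lambda}{2\alpha_\nu}\Big).$$

Its combination with TwIST is $c^{k+1}=(1-g)c^{k-1}+(g-\beta)c^k+\beta\mathcal M(c^k)$, for fixed scalars $g$ and $\beta$. As in [1], we measure the rate by the spectral radius of the linearization at the minimizer.

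*Theorem 2:* Let $H$ be given by (14).

(i) Let $\gamma<s'<a$. For infinitely many $J$, there is an observation $y$ such that the spectral radius of SISTA is at least $1-C4^{-(a-s')J}$ for every $\Lambda$. With TwIST, it is at least $1-C2^{-(a-s')J}$ for every $\Lambda$, $g$ and $\beta$.

(ii) Let $0\le s<\gamma\le a$. There are subband steps for which SISTA is, for every $y$, a contraction in the $\Lambda$-norm with factor $1-C^{-1}4^{-(a-s)J}$. If instead $a<\gamma$, the factor can be taken to be $1-1/C$.

*Proof:* (i) Let all entries of $c^*$ equal one, and choose $y$ so that $T^*H^*(y-HTc^*)=(\lambda/2)c^*$. Then $c^*$ is the minimizer. Near it, $\mathcal M$ is affine with derivative $I-\Lambda^{-1}A$.

Let $\sigma_-$ and $\sigma_+$ be the extreme eigenvalues of $\Lambda^{-1}A$. For every $\nu$ we have $\sigma_+\ge A_{\nu\nu}/\alpha_\nu$ and $1/\sigma_-\ge\alpha_\nu(A^{-1})_{\nu\nu}$. Therefore

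$$\chi:=\sigma_+/\sigma_-\ge\|H\psi_\nu\|^2\|H^{-1}\psi_\nu\|^2. \tag{15}$$

Take $\nu$ in the lowpass subband. The frequency $\omega=0$ alone gives $\|H\psi_\nu\|^2\ge4^{aJ}2^{-J_0d}$.

For an integer $q\ge a$, (14) gives $\|H^{-1}\psi_\nu\|\ge2^{a-q}\|\nabla^q\psi_\nu\|$, where $\nabla$ is the unit difference in the first direction. For large $J_0$ the support does not wrap around. By separability, this norm is then that of a one-dimensional sequence. The undifferenced sequence has frequency response $\prod_{k=0}^{J-1}F_0(2^k\omega)$. Its modulus is at least $2^{J/2}|\hat\phi(2^J\omega)|$, by the two-scale relation and $|\hat\phi|\le1$. Integrating over $\pi/2\le|\omega|\le\pi$ gives

$$\|\nabla^q\psi_\nu\|^2\ge\frac{E_J}{2\pi},\qquad E_J=\int_{2^{J-1}\pi\le|\xi|\le2^J\pi}|\hat\phi(\xi)|^2d\xi.$$

We have $E_J\ge4^{-s'J}$ for infinitely many $J$, since otherwise $\gamma\ge s'$. For these $J$, (15) gives $\chi\ge C^{-1}4^{(a-s')J}$.

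The spectral radius of SISTA is $\max|1-\sigma_\pm|\ge1-2/\chi$. For TwIST we argue as in [27]. An eigenvalue $\sigma$ contributes the two roots of

$$p(\zeta)=\zeta^2-(g-\beta\sigma)\zeta+g-1,$$

and $p(1)=\beta\sigma$. If all roots have modulus at most $\varrho<1$, then $(1-\varrho)^2\le|\beta\sigma_\pm|\le4$. Hence $\varrho\ge1-2/\sqrt\chi$.

(ii) Take $\alpha_j=J\|HT_j\|^2$, so that $A\preceq\Lambda_\alpha$ by the Cauchy–Schwarz inequality. Choose $s<s_1<\gamma$. By (5) and $s_1\le r$,

$$\alpha_j\le CJ^2h_j^24^{(a-s_1)(J-j)}.$$

Proposition 3, with $s_1$ in place of $s$, then gives $\Lambda_\alpha\preceq\chi'A$, where $\chi'=CJ^54^{(a-s_1)J}\le C4^{(a-s)J}$. In the $\Lambda_\alpha$-norm, the Landweber step contracts by $1-1/\chi'$ and thresholding is nonexpansive. For $a<\gamma$, use $\alpha_j=Ch_j^2$ and Proposition 1 instead. ■

The Sobolev exponent is therefore the measure of frequency selectivity that determines the best rate of SISTA.

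### B. Variable Steps, Momentum and Multilevel Cycles

A *subband scheme* starts from $c^0$ and generates finitely many vectors. Each new vector is obtained in one of two ways.

(a) It is an affine combination of earlier vectors, with weights that may depend on the subband.

(b) It is an earlier vector $v$ with one subband replaced by the same subband of

$$\mathrm{soft}\big(v+\alpha^{-1}T^*H^*(y-HTw),\ \lambda/(2\alpha)\big),$$

where $w$ is an earlier vector and $\alpha>0$. We call this an update of the subband.

All choices may depend on $H$, $T$, $\lambda$ and the step number, but not on $y$ or $c^0$. The class includes ISTA, SISTA, TwIST and FISTA with predetermined parameters, as well as subband cycles of the kind used in [5].

*Theorem 3:* Let $H$ be given by (14), with $\Delta=a-r>0$. A subband scheme whose output has less than half the initial error, for all $y$ and all $c^0\ne c^*$, must update some subband of the finest level at least $C^{-1}n^{\Delta/(1+2\Delta)}$ times.

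For the proof, consider the finest subband that is highpass in the first direction only. Let $S$ be the corresponding diagonal block of $A$.

*Lemma 2:* For large $n$, there is $\Sigma\ge C^{-1}n^{2\Delta/(1+2\Delta)}$ such that every point of $[0,\Sigma]$ is within $C$ of an eigenvalue of $S$ that lies in $[0,\Sigma]$.

*Proof:* The operator $S$ is a circular convolution. Write $H(\xi)$ for $H(\xi,0,\dots,0)$. Since $|F_0(0)|^2=2$ and $F_0(\pi)=0$, the eigenvalues of $S$ include

$$\sigma(\xi)=\tfrac12|F_1(\xi)|^2H(\xi)^2+\tfrac12|F_1(\xi+\pi)|^2H(\xi+\pi)^2,\qquad\xi\in\tfrac{2\pi}n\mathbb Z.$$

On $[2\pi/n,\pi/2]$ we have $4^{-J}\le C\xi^2$. It follows that $|\sigma'(\xi)|\le C\xi^{-2\Delta-1}$ and $\sigma(\pi/2)\le C$, and that $\sigma(\xi)\ge C^{-1}\xi^{-2\Delta}$ for small $\xi$ in this interval.

Choose a grid frequency $\xi_0$ comparable to $n^{-1/(1+2\Delta)}$. On $[\xi_0,\pi/2]$ we have $|\sigma'|\le Cn$, so eigenvalues at consecutive grid frequencies differ by at most $C$. Take $\Sigma$ to be the largest of them. ■

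*Proof of Theorem 3:* Let $c^*$ equal one on the chosen subband and zero elsewhere. Choose $y$ so that $T^*H^*(y-HTc^*)=(\lambda/2)c^*$, which makes $c^*$ the minimizer. Start from $c^0=c^*+e$, where $e$ is a real eigenvector of $S$ with eigenvalue $\sigma$.

If $e$ is small enough, every vector of the scheme has the form $c^*+p(\sigma)e$. Here $p$ is a polynomial that depends only on the scheme and satisfies $p(0)=1$. Indeed, affine combinations preserve this form. An update of another subband leaves that subband at zero, because its Landweber correction is $O(\|e\|)$ and falls below the threshold. An update of the chosen subband produces the polynomial $p_v(\sigma)-\sigma p_w(\sigma)/\alpha$. The degree of the final $p$ is thus at most the number $k$ of such updates.

Let $m=\max_{[0,\Sigma]}|p|\ge1$. Markov's inequality for polynomials gives $|p'|\le2k^2m/\Sigma$ on $[0,\Sigma]$. By Lemma 2, some eigenvalue satisfies

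$$|p(\sigma)|\ge m(1-2Ck^2/\Sigma).$$

This is at least $1/2$ unless $k^2>\Sigma/(4C)$. For bounded $n$, the claim holds because $k\ge1$ is necessary. ■

As an illustration, take $d=2$, the Haar basis and $a=2$. Here $E_J$ is comparable to $2^{-J}$ for every $J$. On the worst data, SISTA with its best steps needs on the order of $N^{3/2}$ iterations per digit or more, and SISTA with TwIST needs on the order of $N^{3/4}$ or more. Every subband scheme needs $\Omega(N^{1/6})$ updates of a subband with $N/4$ coefficients. Algorithm 3 needs $O(N\log^{3/2}N)$ operations per digit in total.

## VIII. Conclusion

The sensitivity to frequency selectivity observed in [1] belongs to SISTA itself: for the model blur, no choice of fixed steps removes it once the order exceeds the Sobolev exponent of the wavelet. The minimization problem, however, remains solvable in nearly linear time up to the order $\min(r+d/2,\gamma+d)$. To reach this, we formed the subband adaptive surrogate with a second, smoother filter bank, and minimized it one coefficient at a time with subband adaptive update rates.

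Several questions remain. We do not know whether the limits $r+d/2$ and $\gamma+d$ are inherent in the problem. The analysis does not cover overcomplete frames, and it gives only a sublinear rate for blurs with spectral zeros. The results are asymptotic: the constants were not optimized, and no numerical experiments were performed.
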